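# HOW MANY TESTS DOES A STABLE DERIVATIVE-FREE ITERATION NEED IN THE COMPLEX PLANE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider deterministic methods which approximate a simple zero of a holomorphic function from function values. Between tests they may perform any holomorphic operations, and they must not break down when the values carry arbitrary complex errors of a small size $\delta$. We prove that with $n$ exact values and $b<n$ tests the minimal worst-case error, on a normalized class of functions, is $\delta^T$ with $T$ between $(cn/(b+1))^{2b+2}$ and $(Cn/(b+1))^{2b+2}$. Here $c$ and $C$ are absolute constants. Thus the best error without tests is $\delta^{\Theta(n^2)}$. Moreover, order greater than one requires tests at a positive fraction of the evaluations, however much memory is used. The upper bound is attained by an explicit iteration which is stable with respect to errors in the function values.

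## 1. INTRODUCTION

Woźniakowski (1975) defined numerical stability for iterations solving $F(x)=0$ in $\mathbb C^N$. Under a natural assumption on the computed values of $F$ he proved that Newton iteration is stable. For one equation he showed that Steffensen iteration is unstable, and he gave stable variants of secant iteration. The two positive results differ in kind. A Newton step is a fixed formula, whereas his secant algorithm compares computed quantities at every step and branches on the outcome (see his (6.2)–(6.4) and (6.12)).

In this paper we ask how far the secant result can be improved. Can a better derivative-free formula, perhaps with many points and unlimited memory, do without the tests? If not, how rare can they be?

Section 2 defines tests and *$\delta$-tolerance*. A method is $\delta$-tolerant if complex errors of size $\delta$ in the function values cannot make it perform an undefined operation or leave the domain of $F$. This is a minimal consequence of stability. After two lemmas in Section 3, we bound in Section 4 the speed of every tolerant method on exact values. Section 5 gives a matching iteration, analyzed under errors in the function values with the remaining arithmetic exact.

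The conclusions are drawn in Section 6. Let $\delta$ be small, and consider holomorphic functions within $\delta$ of the identity on the unit disc. A $\delta$-tolerant method with a fixed number $b$ of tests needs

$$\Theta\big(T^{1/(2b+2)}\big)$$

exact values to guarantee the error $\delta^T$. If tests may be made at a fraction $\tau$ of the evaluations, the maximal order per evaluation satisfies

$$p(0)=1,\qquad \log p(\tau)\sim 2\tau\log(1/\tau)\quad(\tau\to0).$$

The known bounds on order ignore both errors and tests, and they allow $T$ to grow exponentially with $n$. See Brent, Winograd and Wolfe (1973) for methods with memory, and Colbrook (2026) for the Kung–Traub bound without memory. Error analyses such as Tisseur (2001) and Xie, Byrd and Nocedal (2020) treat particular methods. Smale (1987) counted the tests needed to solve polynomial equations. Novak and Woźniakowski (1996) and Hertling (2002) counted them for zero finding from exact real function values.

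The contrast between holomorphic and other operations is known for global convergence on polynomials; see McMullen (1987) and Shub and Smale (1986). Platte, Trefethen and Kuijlaars (2011) proved a conflict between speed and stability in approximation. We know of no earlier bound which ties the local speed of convergence to the number of tests and the tolerated error.

## 2. TESTS AND TOLERANCE

Let $D$ be the open unit disc and $\|\cdot\|$ the supremum norm on $D$. Throughout, $0<\delta\le\delta_0$, where $\delta_0\le10^{-4}$ is a sufficiently small absolute constant. The letters $C,C_0,C_1$ denote positive absolute constants. Put

$$\mathcal F_\delta=\{F(x)=x+g(x):\ g\text{ is holomorphic in }D,\ \|g\|\le\delta\}.$$

Near a simple zero, every holomorphic function takes this form after an affine change of variable and multiplication by a constant.

By Rouché's theorem, $F\in\mathcal F_\delta$ has exactly one zero $\alpha$. It is simple and $|\alpha|\le\delta$. Cauchy's estimates give

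(2.1) $\quad |g'(x)|\le2\delta,\quad |g''(x)|\le8\delta\quad$ for $|x|\le1/2$.

In particular, the zeros of $F,F^*\in\mathcal F_\delta$ differ by at most $2\|F-F^*\|$.

A method produces points $x_1,x_2,\dots$ and receives values $y_j=F(x_j)+e_j$. If it stops after $n$ evaluations, its result is counted as the point $x_{n+1}$. A run is *exact* if all $e_j=0$.

**Definition 2.1**

A *method* proceeds in stages. A *stage of length* $m\ge1$ consists of a point $x_1$ and rules

$$x_{j+1}=\varphi_j(y_1,\dots,y_j),\qquad 1\le j<m,$$

where the numbering is local to the stage and $\varphi_j$ is holomorphic on an open subset of $\mathbb C^j$. The length, the first point and the rules may depend in an arbitrary way on all values from earlier stages. The passage from one stage to the next is called a *test*. ∎

A program which uses arithmetic, other holomorphic operations and at most $b$ comparisons has at most $b+1$ stages. Conjugation and modulus also count as tests. Any number of such operations between two consecutive evaluations counts as one test. Branching which does not depend on the values, such as a loop counter, is free. A stage can always be cut into shorter ones.

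**Definition 2.2**

A method is *$\delta$-tolerant* if, for the single function $F(x)=x$ and all complex errors with $|e_j|\le\delta$, every rule is applied inside its domain and every point lies in $D$. ∎

**Example 2.1**

The iteration $x_{j+1}=x_j-y_j$ is $\delta$-tolerant and makes no test, but it converges only linearly. The unguarded secant formula is not tolerant. Once two consecutive points are within $2\delta$ of each other, the errors can annihilate its denominator. ∎

**Example 2.2**

Woźniakowski's model for the computed value of a function with data $d$ is

$$(1+\Delta F)\,F(x+\Delta x;\,d+\Delta d),$$

where, in particular, $|\Delta d|\le K_d\zeta|d|$ and $\zeta$ is the relative precision. Suppose that an iteration is stable for all errors allowed by this model, with $K_d>0$. Apply it to $F(x;d)=x-d$ with $d=1$ on the disc $|x-1|<1$.

For suitable starting points and small $\zeta$, the computed sequence must exist whatever the errors are. This includes the case where the only errors are the complex numbers $\Delta d$. Hence, after a shift of the variable, the iteration is $\delta$-tolerant for every $\delta\le K_d\zeta$. The lower bounds below therefore apply to it. ∎

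## 3. INTERPOLATION AND MINIMUM MODULUS

The first lemma interpolates a piecewise holomorphic function at nodes which may move slightly. The device of choosing contours on which the node polynomial is large comes from Turán's power sum method (see Turán (1984)).

**Lemma 3.1**

Let $m\ge1$, $\xi_0,\dots,\xi_m\in D$ and $0<\rho\le\delta$. There is a square grid of side $\rho$ with the following properties, for all $x_0,\dots,x_m\in D$ such that $|x_j-\xi_j|\le\rho\delta^m$.

(i) The points $x_j$ and $\xi_j$ lie in the same open square.

(ii) On each closed square containing some $\xi_j$, let a holomorphic function of modulus at most $M$ be given. Denote the resulting piecewise function by $f$. Then there is a polynomial $P$ with

$$P(x_j)=f(x_j)\quad(0\le j\le m),\qquad \|P\|\le M\rho^{-4m}.$$

**Proof**

Shift a grid uniformly at random, and let $d_j$ be the distance from $\xi_j$ to the grid lines. The probability that $d_j<s\rho$ is at most $4s$. Hence the mean of $\log(\rho/d_j)$ is at most $1+\log4<3$. Consider the conditions

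$$\sum_{j=0}^m\log(\rho/d_j)\le6(m+1),\qquad \min_j d_j\ge\frac{\rho}{8(m+1)}.$$

The first fails with probability less than $1/2$, and the second with probability at most $1/2$. Fix a shift for which both hold. Then $|x_j-\xi_j|\le d_j/2$, which gives (i).

The divided difference $f[x_0,\dots,x_k]$, with repeated nodes allowed, is the sum over at most $m+1$ squares of

$$\frac1{2\pi i}\oint\frac{f(s)\,ds}{(s-x_0)\cdots(s-x_k)}.$$

Its modulus is therefore at most

$$(m+1)M\prod_{j=0}^m(2/d_j)\le(m+1)M(2e^6/\rho)^{m+1}.$$

The $k$th Newton basis polynomial has norm at most $2^k$. So the Newton interpolation polynomial has norm at most $M(8e^6/\rho)^{m+1}$. This is at most $M\rho^{-4m}$, since $8e^6<1/\rho$. ∎

We next recall the minimum modulus theorem (Levin (1980), Chapter I, Theorem 11). Let $f$ be holomorphic for $|s|\le2eR$, with $f(0)=1$ and $|f|\le e^M$, and let $0<\eta\le3e/2$. Then

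(3.1) $\quad\log|f(s)|\ge-\left(2+\log\dfrac{3e}{2\eta}\right)M$

for all $|s|\le R$ outside a family of discs whose radii have sum at most $4\eta R$.

**Lemma 3.2**

Let $f_1,\dots,f_m$ be holomorphic and of modulus at most one in the Euclidean ball $|z|<25$ of $\mathbb C^3$. Suppose that $|f_j(z_j)|\ge e^{-M}$ at some points $z_j$ with $|z_j|\le2$. Then for every $0<\rho\le1/2$ there is a point $z$ with $|z|\le\rho$ such that

$$\log|f_j(z)|\ge-CM\log(m/\rho),\qquad j=1,\dots,m.$$

**Proof**

Put $\eta=(\rho/4)^3/(7\sqrt m)$. Apply (3.1) with $R=4$ to $f_j/f_j(z_j)$ on every complex line through $z_j$. On each line the asserted inequality holds for $|s|\le4$ outside a set of area at most $\pi(16\eta)^2$.

Volume in $\mathbb C^3$ is obtained by integrating area on these lines with the weight $|s|^4$. Thus the inequality for $f_j$ fails on a fraction at most

$$\frac{4^4\,\pi(16\eta)^2}{\pi4^6/3}=48\eta^2$$

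of the ball $|z-z_j|\le4$. The ball $|z|\le\rho$ lies in each of these $m$ balls and occupies the fraction $(\rho/4)^6$ of each. Since $(\rho/4)^6>48m\eta^2$, the exceptional sets do not cover it. ∎

## 4. LOWER BOUND

As is usual in bounds on order, we perturb $F$ by multiples of the polynomial which vanishes at the points already used. The main task is to keep the zero away from all the points of one stage.

The idea is as follows. Change the value of $F$ near its zero by $a$ and the slope by $t$. To first order in $a$, the zero moves by $-a/(F'(\alpha)+t)$. For suitable errors, the response of the stage is instead $a$ times a polynomial in $t$ of degree less than $m$, so the stage misses the zero. Tolerance makes the points bounded holomorphic functions of the errors. This allows us to carry the miss over to errors so small that they can be absorbed into $F$.

**Lemma 4.1**

Let a $\delta$-tolerant method run exactly on $F\in\mathcal F_{\delta/2}$, and let $\alpha$ be the zero of $F$. Consider a stage of finite length $m$. Let $Z$ be the set, possibly empty, of the points of all earlier stages. Assume that $0<\sigma\le\delta$ and $|z-\alpha|\ge\sigma$ for $z\in Z$, and put

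$$\omega=\prod_{z\in Z}\frac{|z-\alpha|}4.$$

Then there is $F^*\in\mathcal F_\delta$, with zero $\alpha^*$, such that

(i) $F^*=F$ on $Z$ and $\|F^*-F\|\le\sigma/8$;

(ii) in the exact run on $F^*$, all points of this stage satisfy $|x_j-\alpha^*|\ge(\omega\sigma^m)^{C_0m}$.

**Proof**

Let $\xi_1,\dots,\xi_m$ be the points of the stage in the exact run on $F$, and let $\xi_0=\alpha$. The values from earlier stages remain fixed throughout.

*Step 1. A family of runs.* Take the grid of side $\sigma/4$ given by Lemma 3.1. Let $\chi$ be the indicator function of the square containing $\alpha$, and put $\chi_j=\chi(\xi_j)$.

For $i=1,\dots,4m$ take also the grid of side $\delta^{2i}$ given by that lemma. Let $\pi_i(x)$ be the center of the square containing $x$ minus the center of the square containing $\alpha$. Put $\pi_0=0$. Then

(4.1) $\quad\pi_i(\alpha)=0,\qquad|\pi_i(\xi_j)-(\xi_j-\alpha)|\le2\delta^{2i}.$

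As in a chaining argument, we weight the increments between consecutive scales:

$$\Pi_\lambda=\sum_{i=1}^{4m}\lambda^{i-1}(\pi_i-\pi_{i-1}).$$

Then $\Pi_1=\pi_{4m}$. For $|\lambda|<1/\delta$, (4.1) gives $|\Pi_\lambda(\xi_j)|\le3\sum_{i\ge1}\delta^{i-1}\le4$.

For parameters in the polydisc

(4.2) $\quad|a|<25\delta^3,\qquad|t|<25\delta^3,\qquad|\lambda|<1/\delta,$

run the stage with the values

(4.3) $\quad y_j=F(x_j)+\chi_j\lambda\big[a+t\big(x_j-\alpha-\Pi_\lambda(\xi_j)\big)\big].$

If $x_j\in D$, then $|y_j-x_j|\le\delta/2+175\delta^2\le\delta$. The values from earlier stages also differ from their arguments by at most $\delta$. By tolerance and induction on $j$, each $x_j=x_j(a,t,\lambda)$ is holomorphic on (4.2), with values in $D$.

The function $F(x)+\lambda[a+t(x-\alpha)]$ belongs to $\mathcal F_\delta$. Let $x_0(a,t,\lambda)$ be its zero. It is holomorphic on (4.2) by the implicit function theorem. At $\lambda=0$ we have $x_j=\xi_j$ for all $j$, so the Schwarz lemma gives

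(4.4) $\quad|x_j-\xi_j|\le2|\lambda|,\qquad j=0,\dots,m.$

*Step 2. Each point misses the zero in some run with $\lambda=1$.* Put $\theta_j=\pi_{4m}(\xi_j)-(\xi_j-\alpha)$, so that $|\theta_j|\le2\delta^{8m}$. Consider the runs with

$$y_j=F(x_j)+\chi_j[a+t(x_j-\xi_j-s\theta_j)],\qquad|s|<\delta^{-8m}.$$

As in Step 1, their points are holomorphic in $(a,t,s)$ and lie in $D$. For $s=1$ they are $x_j(a,t,1)$. Denote the points for $s=0$ by $\tilde x_j(a,t)$. The Schwarz lemma in $s$ gives

(4.5) $\quad|x_j(a,t,1)-\tilde x_j(a,t)|\le2\delta^{8m}.$

For $s=a=0$ and any $t$, the run coincides with the exact run on $F$. Let $c_{jl}$ be the derivative of $\varphi_j$ with respect to $y_l$ on that run. It does not depend on $t$. The functions $\psi_j(t)=\partial_a\tilde x_j(0,t)$ satisfy

$$\psi_1=0,\qquad \psi_{j+1}=\sum_{l=1}^jc_{jl}\big[F'(\xi_l)\psi_l+\chi_l(1+t\psi_l)\big].$$

Hence $\psi_1,\dots,\psi_m$ are polynomials of degree less than $m$. On the other hand,

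$$\partial_ax_0(0,t,1)=-\frac1{F'(\alpha)+t}.$$

So the coefficient of $at^m$ in $\tilde x_j(a,t)-x_0(a,t,1)$ has modulus $|F'(\alpha)|^{-m-1}\ge2^{-m-1}$.

By Cauchy's estimate there are $a_j,t_j$, with $|a_j|=|t_j|=\delta^3$, at which this difference has modulus at least $(\delta^3/2)^{m+1}\ge\delta^{7m}$. Together with (4.5) this yields

(4.6) $\quad|(x_j-x_0)(a_j,t_j,1)|\ge2\delta^{8m},\qquad j=1,\dots,m.$

*Step 3. Runs with small $\lambda$ are exact runs.* Fix parameters with

(4.7) $\quad|a|\le\delta^3,\qquad|t|\le\delta^3,\qquad|\lambda|\le\lambda_0:=\omega\sigma^{18m}.$

Since $\omega\le1$, (4.4) shows that Lemma 3.1 applies to the nodes $x_0,\dots,x_m$ for each of our grids.

Put $W(x)=\prod_{z\in Z}\big((x-z)/2\big)$. Then $\|W\|\le1$, and $|W(x)|\ge\omega$ for $|x-\alpha|\le\sigma/2$. This disc contains the square on which $\chi=1$. Lemma 3.1 gives polynomials $H$ and $P_i$ which interpolate $\chi/W$ and $\pi_i$ at the nodes, where $\chi/W$ means zero outside that square. They satisfy

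$$\|H\|\le\omega^{-1}(\sigma/4)^{-4m}\le\omega^{-1}\sigma^{-8m},\qquad\|P_i\|\le3\delta^{-8mi}.$$

With $P_0=0$, the polynomial $Q=\sum_i\lambda^{i-1}(P_i-P_{i-1})$ satisfies $Q(x_j)=\Pi_\lambda(\xi_j)$. Since $|\lambda|\le\delta^{18m}$, we have $\|Q\|\le7\delta^{-8m}$. Define

$$F^*(x)=F(x)+\lambda W(x)H(x)\big[a+t\big(x-\alpha-Q(x)\big)\big].$$

Then $F^*=F$ on $Z$, and

$$\|F^*-F\|\le\lambda_0\,\omega^{-1}\sigma^{-8m}\,\delta^3(3+7\delta^{-8m})\le\sigma^{2m}\le\sigma/8.$$

This proves (i) and shows that $F^*\in\mathcal F_\delta$.

For $1\le j\le m$ the value $F^*(x_j)$ equals (4.3). The exact run on $F^*$ therefore has the same earlier stages and then produces $x_1,\dots,x_m$. Finally, $W(x_0)H(x_0)=1$ and $Q(x_0)=0$, so $F^*(x_0)=0$. Hence $\alpha^*=x_0$.

*Step 4. Choice of the parameters.* Let $k=\lfloor\log(1/\delta)/\log25\rfloor$. Then $25^k\le1/\delta$ and $\log(1/\delta)\le7k$. The functions

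$$f_j(u,v,w)=\tfrac12(x_j-x_0)(\delta^3u,\delta^3v,w^k)$$

are holomorphic and bounded by one in the ball of radius 25. By (4.6) they satisfy the assumption of Lemma 3.2 with $M=56mk$.

Take $\rho=\lambda_0^{1/k}$. Then $\log(1/\rho)\ge18m$, so $\rho\le1/2$ and $\log(m/\rho)\le(2/k)\log(1/\lambda_0)$. Lemma 3.2 gives parameters satisfying (4.7) for which

$$\log|x_j-x_0|\ge-Cm\log(1/\lambda_0),\qquad j=1,\dots,m.$$

The function $F^*$ of Step 3 for these parameters satisfies (ii). ∎

**Theorem 4.1**

For every $\delta$-tolerant method whose stages have finite length there is a function $F\in\mathcal F_\delta$ with the following property. If the first $r$ stages of the exact run on $F$ contain $n$ points, then

(4.8) $\quad\min_{j\le n}|x_j-\alpha|\ge\delta^{(C_1n/r)^{2r}}.$

The same $F$ serves for all $r$.

**Proof**

Start with $F_0(x)=x$ and $S_0=\log(1/\delta)$. Once $F_{i-1}$ is chosen, let $m_i$ be the length of the $i$th stage of its exact run. Put $A=2C_0+2$ and

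(4.9) $\quad S_i=Am_i\Big(m_iS_{i-1}+\sum_{1\le l<i}m_lS_l\Big).$

Write $\sigma_i=e^{-S_i}$, so that $\sigma_0=\delta$ and $\sigma_i\le\sigma_{i-1}/2$. We construct $F_i$, with zero $\alpha_i$, such that

(a) $F_i=F_{i-1}$ at the points of the first $i-1$ stages, and $\|F_i-F_{i-1}\|\le\sigma_{i-1}/8$;

(b) the points of the $i$th stage for $F_i$ are at distance at least $2\sigma_i$ from $\alpha_i$.

Suppose this has been done up to $i-1$. For $0\le l<i$, (a) gives $\|F_{i-1}-F_l\|\le\sigma_l/4$. Hence $F_{i-1}\in\mathcal F_{\delta/2}$ and $|\alpha_{i-1}-\alpha_l|\le\sigma_l/2$. By (b), the points of each earlier stage $l$ are at distance at least $\sigma_l$ from $\alpha_{i-1}$.

We may therefore apply Lemma 4.1 with $\sigma=\sigma_{i-1}$ and

$$\omega\ge\prod_{1\le l<i}(\sigma_l/4)^{m_l}\ge\exp\Big(-2\sum_{1\le l<i}m_lS_l\Big).$$

It gives (a), and it gives distances at least $\sigma_i^{2C_0/A}\ge2\sigma_i$, which is (b).

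Let $F$ be the last of the $F_i$, or their uniform limit if there are infinitely many. Its exact run consists of the stages just constructed. As above, the points of stage $l$ are at distance at least $\sigma_l$ from its zero. It remains to bound $S_r$.

By (4.9), $\sum_{1\le l<i-1}m_lS_l\le S_{i-1}$. With $m_0=0$ it follows that

$$S_i\le Am_i(m_i+2m_{i-1})S_{i-1}\le2A(m_{i-1}+m_i)^2S_{i-1}.$$

Since $\sum_{i=1}^r(m_{i-1}+m_i)\le2n$, the inequality of arithmetic and geometric means yields

$$S_r\le(2A)^r(2n/r)^{2r}S_0.$$

This is (4.8) with $C_1=\sqrt{8A}$. ∎

Since $C_1>e$, the exponent in (4.8) increases with $r$ for $r\le n$.

## 5. AN ITERATION WITH FEW TESTS

The ingredients of the iteration are classical. It differentiates from values on a circle (Lyness and Moler (1967)), reuses a slope for several steps, and interpolates the inverse function (see Traub (1964)).

A cycle of length about $3m$ multiplies the number of correct digits by $m^2$. One factor $m$ comes from reusing the slope. The other comes from interpolating at $m+1$ very accurate iterates to obtain the next slope. Only this interpolation can be spoiled by errors, and one comparison suffices to guard it.

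**Algorithm**

Fix an integer $m\ge1$ and put $h=\sqrt\delta$.

(i) Evaluate $F$ at the $2m+1$ roots of $x^{2m+1}=h^{2m+1}$. Let $P$ be the polynomial of degree at most $2m$ which takes the computed values. Put $z_0=0$.

(ii) *Cycle.* For $j=0,\dots,3m$ obtain the value $y_j$ at $z_j$ and put

$$z_{j+1}=z_j-\gamma_jy_j.$$

In the first cycle $\gamma_j=1/P'(z_j)$. In later cycles $\gamma_j=\gamma$.

(iii) *Test.* Consider the polynomial $q$ of degree at most $m$ with $q(y_j)=z_j$ for $2m\le j\le3m$. Cramer's rule gives $q'(0)=U/V$, where $V$ is the Vandermonde determinant. Compute $U$ and $V$, which are polynomials in the data and exist even when $q$ does not. Put

$$\gamma=\begin{cases}U/V&\text{if }|P'(0)U-V|<|V|/10,\\ 1/P'(0)&\text{otherwise.}\end{cases}$$

Return to (ii) with $z_{3m+1}$ as the new $z_0$. ∎

The points do not change if all values are multiplied by a nonzero constant. So the scaling of $F$ which destabilizes Steffensen iteration has no effect here. To complete $r$ cycles the algorithm uses $r-1$ tests and $2m+1+r(3m+1)\le7mr$ evaluations.

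**Theorem 5.1**

Let $F\in\mathcal F_\delta$. Suppose that the errors in the values have modulus at most $\nu\le\delta$ and that the other operations are exact. Then the algorithm is well-defined and all its points lie in $D$. In particular it is $\delta$-tolerant. The last point $z$ of the $r$th cycle satisfies

(5.1) $\quad|z-\alpha|\le\max\{1000\,\nu,\ \delta^{m^{2r}}\}.$

**Proof**

*Step 1. The algorithm is well-defined.* The Taylor coefficients of $g$ have modulus at most $\delta$. Interpolation in (i) reproduces $x^l$ for $l\le2m$. It replaces each higher power $x^l$ by a monomial of modulus at most $h^l$ on $|x|\le h$. For exact values the interpolation error on this disc is thus at most $4\delta h^{2m+1}$. The errors in the values change the coefficient of $x^l$ by at most $\nu h^{-l}$. Hence

(5.2) $\quad|P'(x)-F'(x)|\le8\delta^{m+1}+4\nu/h\quad$ for $|x|\le h/2$.

For small $\delta_0$ this gives $|1/P'(x)-1|\le1/100$ on that disc. As long as the iterates stay there, $|\gamma_j-1|\le1/8$, whatever the outcome of the tests.

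Write $\varepsilon_j=|z_j-\alpha|$. By (2.1),

(5.3) $\quad\varepsilon_{j+1}\le\varepsilon_j/7+9\nu/8.$

Induction gives $\varepsilon_j\le2\delta$ and $|z_j|\le3\delta\le h/2$ in all cycles. This proves the first assertion.

By (5.3), once $\varepsilon_j\le1000\nu$, the same holds for all later iterates. We may therefore assume that $\varepsilon_j>1000\nu$ for every iterate up to the end of the $r$th cycle. These errors then decrease.

We prove by induction on $i\le r$ that in the $i$th cycle, with $E=m^{2(i-1)}$,

(5.4) $\quad\varepsilon_0\le\delta^E,\qquad|\gamma_jF'(\alpha)-1|\,\varepsilon_j\le48\delta(\delta^{mE}+\varepsilon_j)\varepsilon_j+48\nu.$

For $i=1$ this follows from (2.1), (5.2) and $\varepsilon_j\le h$.

*Step 2. The progress in one cycle.* Assume (5.4). Taylor's formula and (2.1) give

$$\varepsilon_{j+1}\le53\delta(\delta^{mE}+\varepsilon_j)\varepsilon_j+50\nu.$$

Since $50\nu<\varepsilon_{j+1}/20$, we obtain

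$$\varepsilon_{j+1}\le\max\{\delta^{mE},\varepsilon_j\}\,\varepsilon_j.$$

Each of the first $m$ steps multiplies the error by at most $\delta^E$, and each later step by at most $\delta^{mE}$. Thus

(5.5) $\quad\varepsilon_j\le\delta^{(m^2+m+1)E}\quad$ for $j\ge2m$.

For $i=r$ this proves (5.1). For $i<r$ it proves the first part of (5.4) for the next cycle.

*Step 3. The next slope.* We have $\varepsilon_j/2\le|y_j|\le2\varepsilon_j$ and $\varepsilon_{j+1}\le\delta\varepsilon_j$. Hence

(5.6) $\quad0<|y_{j+1}|\le|y_j|/4,\qquad 0\le j<3m.$

In particular $V\ne0$. By (5.5), the nodes $y_{2m},\dots,y_{3m}$ have modulus at most $\rho:=\delta^{m^2E}/8$.

By Rouché's theorem, $\Phi=F^{-1}$ is holomorphic for $|y|\le1/2$, and $|\Phi(y)-y|\le\delta$ there. Let $q_0$ interpolate $\Phi$ at the nodes. Hermite's remainder formula for $\Phi(y)-y$, on the circle of radius $1/2$, gives $|\Phi-q_0|\le2\delta(8\rho)^{m+1}$ for $|y|\le\rho$. Therefore

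$$|q_0'(0)-1/F'(\alpha)|\le16\,\delta^{1+m^3E}.$$

The values of $q-q_0$ at the nodes are $z_j-\Phi(y_j)$, of modulus at most $2\nu$. We bound the Lagrange polynomials

$$\ell_j(y)=\prod_{l\ne j}\frac{y-y_l}{y_j-y_l}$$

for $|y|\le|y_{3m}|$. By (5.6), the factors with $l<j$ have a product of modulus at most $\prod_{k\ge1}(1+4^{-k})/(1-4^{-k})<2$. Each factor with $l>j$ has modulus at most $2/3$. Hence $\sum_j|\ell_j(y)|\le6$, and Cauchy's estimate gives $|q'(0)-q_0'(0)|\le12\nu/|y_{3m}|$. Altogether,

(5.7) $\quad|q'(0)-1/F'(\alpha)|\le16\,\delta^{1+m^3E}+24\nu/\varepsilon_{3m}.$

The last term is less than $0.024$. So the inequality in (iii) holds and $\gamma=q'(0)$.

In the next cycle all errors are at most the present $\varepsilon_{3m}$. Since $|F'(\alpha)|\le2$, (5.7) gives the second part of (5.4) with $m^2E$ in place of $E$. This completes the induction. ∎

The algorithm uses the bound $\delta$ but not the actual error level $\nu$. By (5.3), its limiting error is nevertheless at most $2\nu$.

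## 6. MINIMAL ERROR AND MAXIMAL ORDER

Let $e(n,b,\delta)$ be the infimum, over $\delta$-tolerant methods with at most $n$ evaluations and $b$ tests, of the worst error of the result in exact runs on $\mathcal F_\delta$.

**Theorem 6.1**

For $0<\delta\le\delta_0$ and $0\le b<n$,

$$\left(\frac{n}{14(b+1)}\right)^{2b+2}\le\frac{\log e(n,b,\delta)}{\log\delta}\le\left(\frac{2C_1n}{b+1}\right)^{2b+2}.$$

**Proof**

A run has at most $n+1\le2n$ points and at most $b+1$ stages. So the right inequality follows from Theorem 4.1 and the remark after it.

For the left inequality, suppose first that $n\ge7(b+1)$. Use $b+1$ cycles of the algorithm with $m=\lfloor n/(7(b+1))\rfloor$, and apply Theorem 5.1 with $\nu=0$. If $n<7(b+1)$, return the point $0$, whose error is at most $\delta$. ∎

Thus the error $\delta^T$ costs $\Theta(T^{1/2})$ evaluations without tests, $\Theta(T^{1/4})$ with one test and $\Theta(T^{1/6})$ with two. With unrestricted tests, the algorithm with $m=2$ needs only $O(\log T)$ evaluations.

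Now consider methods which do not stop. The *order per evaluation* on $F$ is the supremum of those $p>1$ for which the exact run satisfies

$$\min_{j\le n}|x_j-\alpha|\le\exp(-p^n)\quad\text{for all large }n.$$

If there is no such $p$, the order is one.

Let $b(n)$ be the number of tests made before $x_n$. The tests have *density at most* $\tau$ if $\limsup b(n)/n\le\tau$ in every exact run on $\mathcal F_\delta$. Let $p(\tau)$ be the supremum of the orders which $\delta$-tolerant methods with this property guarantee on all of $\mathcal F_\delta$.

**Theorem 6.2**

Let $0<\delta\le\delta_0$. Then $p(0)=1$, and $p(\tau)\le(C_1/\tau)^{2\tau}$ for $0<\tau\le1$. Moreover,

$$\lim_{\tau\to0}\frac{\log p(\tau)}{\tau\log(1/\tau)}=2.$$

**Proof**

Cut the stages of the given method after the points with indices $1,2,4,\dots$. All stages are now finite. Let $F$ be the function from Theorem 4.1.

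For $n=2^k$ the first $n$ points form $r\le b(n)+k+1\le(\tau+o(1))n$ stages. If $p$ is admissible in the definition of the order on $F$, then (4.8) gives

$$p^n\le(C_1n/r)^{2r}\log(1/\delta)$$

for all large $k$. Taking $n$th roots yields $p\le(C_1/\tau)^{2\tau}$ for $\tau>0$, and $p\le1$ for $\tau=0$.

Conversely, take $m=\lceil1/(3\tau)\rceil$ in the algorithm. Its tests have density $1/(3m+1)\le\tau$. By Theorem 5.1 its order is at least $m^{2/(3m+1)}$. The logarithms of both bounds are asymptotic to $2\tau\log(1/\tau)$. ∎

By Example 2.2, a derivative-free iteration which is stable under all the complex errors of Woźniakowski's model, and which has order greater than one at every simple zero, must make tests with positive upper density on some problems. In this sense the frequency of tests in his secant algorithm can be reduced only by a constant factor. Newton iteration needs no test, so the obstruction is due to the absence of derivative values.

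We end with three remarks on scope.

First, the lower bounds remain valid if the method must also withstand rounding in its own arithmetic, since those errors are allowed to vanish. Theorem 5.1 treats errors in the function values only.

Second, the bounds concern accuracy beyond the tolerated level $\delta$. They apply when the same formulas must serve at several precisions, or when only a crude bound on the error level is known. They do not restrict a method which is tuned to a known error level and asked only to reach that level.

Third, the proof uses complex errors in an essential way. On the real line a rational function can be bounded without being constant, and we make no claim about methods which need to tolerate only real errors.

## REFERENCES

R. P. Brent, S. Winograd and P. Wolfe (1973), "Optimal Iterative Processes for Root-Finding," *Numer. Math.* 20, pp. 327–341.

M. J. Colbrook (2026), "Adversarial Wronskians: A Proof of the Kung–Traub Conjecture," arXiv:2610.40660.

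P. Hertling (2002), "Topological Complexity of Zero Finding with Algebraic Operations," *J. Complexity* 18.

B. Ja. Levin (1980), *Distribution of Zeros of Entire Functions*, revised edition, American Mathematical Society, Providence.

J. N. Lyness and C. B. Moler (1967), "Numerical Differentiation of Analytic Functions," *SIAM J. Numer. Anal.* 4, pp. 202–210.

C. McMullen (1987), "Families of Rational Maps and Iterative Root-Finding Algorithms," *Ann. of Math.* 125, pp. 467–493.

E. Novak and H. Woźniakowski (1996), "Topological Complexity of Zero-Finding," *J. Complexity* 12.

R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars (2011), "Impossibility of Fast Stable Approximation of Analytic Functions from Equispaced Samples," *SIAM Rev.* 53, pp. 308–318.

M. Shub and S. Smale (1986), "On the Existence of Generally Convergent Algorithms," *J. Complexity* 2, pp. 2–11.

S. Smale (1987), "On the Topology of Algorithms, I," *J. Complexity* 3, pp. 81–89.

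F. Tisseur (2001), "Newton's Method in Floating Point Arithmetic and Iterative Refinement of Generalized Eigenvalue Problems," *SIAM J. Matrix Anal. Appl.* 22, pp. 1038–1057.

J. F. Traub (1964), *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs.

P. Turán (1984), *On a New Method of Analysis and Its Applications*, Wiley, New York.

H. Woźniakowski (1975), *Numerical Stability for Solving Nonlinear Equations*, Department of Computer Science report, Carnegie-Mellon University. Published in *Numer. Math.* 27 (1977), pp. 373–390. Formula numbers refer to the report.

Y. Xie, R. H. Byrd and J. Nocedal (2020), "Analysis of the BFGS Method with Errors," *SIAM J. Optim.* 30; arXiv:1901.09063.
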